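# A Contraction Proof of Convergence for Nested CPT Actor-Critic in Network Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative prospect theory (CPT) lets reinforcement learning agents be loss averse and distort probabilities. The main theorem of Ghaemi, Kebriaei, Ramezani Moghaddam and Nili Ahmadabadi says that their Distributed Nested CPT Actor-Critic converges to the unique Markov perfect Nash equilibrium of a strongly monotone network aggregative Markov game. We give an elementary, self-contained proof. The actor and the critic each iterate a contraction, so their errors obey the same scalar inequality. One lemma about this inequality replaces both the Lyapunov argument and two-timescale ODE theory, and the actor's contraction also supplies the equilibrium. The printed statement needs corrections, which we list and justify by counterexamples.

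**Keywords:** multi-agent reinforcement learning, actor-critic, cumulative prospect theory, contraction mappings

## 1 Introduction

Markov games model agents that learn in a shared environment. Such agents usually maximize an expected return, which describes human preferences poorly. CPT [2] treats gains and losses separately and reweights their probabilities. Applying it after each transition gives the nested CPT value, which satisfies a Bellman equation.

Ghaemi et al. [1] built an actor-critic algorithm on this equation for network aggregative Markov games (NAMGs). Their Theorem 2 asserts convergence to the unique Markov perfect Nash equilibrium (MPNE). Its proof is a Lyapunov computation for an actor with exact gradients, supported by four outside results:

- Rosen's theorem on concave games [3];
- a contraction theorem for CPT [4];
- consistency of a CPT estimator [5];
- Borkar's two-timescale theorem [6], whose hypotheses are not all verified.

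**Contributions.** We prove the theorem without these results and without any result of [1]. A small projected gradient step is a contraction, which gives existence, uniqueness and the actor's error recursion at once. The critic's error at each state obeys a recursion of the same form. Lemma 2 solves both, and absorbs the sampling bias, the asynchronous updates and the drift of the policy. The main tools are Banach's fixed point theorem and the almost sure convergence of $L^2$-bounded martingales.

**Remark 1** (*Scope*). Read literally, Theorem 2 of [1] is vacuous or false, depending on the parameter set. We read it as follows, and Section 6 gives the reason for each item.

1. Agents maximize, so the *negative* pseudo-gradient is strongly monotone. The proof in [1] makes the equivalent sign change.
2. The parameter set is compact and convex, as in [3], and the actor projects onto it. The projection is inactive on runs that stay in the set.
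3. Utilities are concave, which [1] describes as the usual case.
4. The batch size tends to infinity, at any rate. Remark 3 treats fixed batches.
5. The gradient formula being estimated does not depend on how ties are broken. This is presupposed by Theorem 1 of [1].
6. An MPNE need not exist if states share parameters. We prove convergence to it whenever it exists, and prove that it exists when policies can be changed one state at a time.

Items 4 and 5 are not needed for the exact-gradient actor analyzed in [1]. We keep the step-size conditions of [1], omit its Assumption 4, and use its Assumption 5 only at the initial state.

## 2 Related Works

We know of no later proof of this theorem. General results on coupled recursions take several approaches.

- Singh, Borkar and Moulines [7] treat the closest setting, with a contractive fast recursion, a projected slow recursion and Markov noise. They use Poisson equations, a projected ODE and the Skorokhod map.
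- Chandak, Haque and Bambos [8] treat two contractions in arbitrary norms, with an application to strongly monotone games. They use Moreau envelopes and Poisson equations. Chandak [9] removes the envelopes on a single timescale.
- Vidyasagar [10] avoids the ODE method, assuming Lipschitz fields, smooth Lyapunov functions and a summability condition on the bias.

These works obtain rates, which we do not seek.

Our ingredients are classical. The contraction for strongly monotone maps is due to Zarantonello [11] and Lions and Stampacchia [12]. Lemma 1 reproves the CPT contraction of Lin, Jie and Marcus [4] through Blackwell's criterion [13]; see also [14], where concavity is explicit. Lemma 2 treats noise pathwise in the manner of Derman and Sacks [15], and we apply it state by state as in Tsitsiklis [16]. Markov perfection comes from policy improvement [17]. Our contribution is to reduce the theorem to these ingredients.

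**Remark 2** (*Motivation*). The CPT gradient estimate is biased, and it can jump when the critic reorders two outcomes. Theorems for Lipschitz recursions therefore do not apply directly. Working with the norms of the errors avoids both difficulties.

## 3 Preliminaries

We use the supremum norm for value vectors, the Euclidean norm for parameters, and the $\ell^1$ norm for other arrays. The letter $K$ denotes constants independent of time, batch sizes and the sample path.

### 3.1 Cumulative Prospect Theory

Let $\omega_\pm$ be an agent's weighting functions, and let $u_\pm$ be its utilities as functions of the size of a gain or loss. The CPT value of a bounded random variable $X$ is

$$
\mathbb C[X]=\int_0^\infty \omega_+(\mathbb P(X>y))\,u_+'(y)\,dy-\int_0^\infty \omega_-(\mathbb P(X<-y))\,u_-'(y)\,dy. \tag{1}
$$

This is the usual definition after the substitution $x=u_\pm(y)$. Apart from concavity, the following is contained in the definitions and Assumptions 1–3 of [1].

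**Assumption 1.** For each agent, $\omega_\pm:[0,1]\to[0,1]$ are non-decreasing and $C^1$, and $u_\pm$ are increasing, concave and differentiable on $[0,\infty)$. All four vanish at $0$. There is $\beta\in(0,1)$ such that, for all $c>0$ and all random variables $X\ge0$,

$$
\int_0^{\gamma c}\omega_+(\mathbb P(X<x))\,u_+'(\gamma c-x)\,dx+\int_0^{\gamma c}\omega_-(\mathbb P(X>x))\,u_-'(x)\,dx\le\beta c, \tag{2}
$$

where $\gamma$ is the discount factor.

Being concave and differentiable, $u_\pm$ are $C^1$.

### 3.2 Network Aggregative Markov Games

There are finitely many agents, states and actions. Agent $i$ observes the *outcome* $z=(a,\sigma,s')$, consisting of its own action, the aggregate of its neighbors' actions, and the next state. It receives a reward $R^i(s,z)\in[-R_{\max},R_{\max}]$.

The agent's policy $\pi^i$ is $C^1$ in a parameter $\theta^i\in\Theta^i$. The set $\Theta^i$ is compact and convex, and after passing to its affine hull it has nonempty interior. Put $\Theta=\prod_i\Theta^i$. The law of the outcome is

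$$
p^i_\theta(z\mid s)=\pi^i_{\theta^i}(a\mid s)\,q^i_\theta(\sigma,s'\mid s,a),
$$

where $q^i_\theta$ does not depend on $\theta^i$. As in [1], the game is ergodic: the state transition matrix $P_\theta$ is irreducible and aperiodic for every $\theta$. We omit the index $i$ when discussing one agent.

### 3.3 The Nested CPT Objective

For any family $p$ of outcome laws, true or empirical, define

$$
(T_pv)(s)=\mathbb C\big[R(s,z)+\gamma v(s')\big],\qquad z\sim p(\cdot\mid s).
$$

**Lemma 1** (Bellman contraction). *Under Assumption 1, $T_p$ is monotone and, for $v'$ in any bounded set,*

$$
\|T_pv-T_{p'}v'\|\le\beta\|v-v'\|+K\|p-p'\|. \tag{3}
$$

*Proof.* Monotonicity is clear from (1). Split the gain integral of $X+\gamma c$ and the loss integral of $X$ at $y=\gamma c$. The parts below $\gamma c$ are the two integrals in (2) for the variable $\max(-X,0)$. In the parts above, substitute $y\mapsto y+\gamma c$. Since $u'_\pm$ are non-increasing, these parts are at most the gain integral of $X$ and the loss integral of $X+\gamma c$, respectively. Hence

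$$
\mathbb C[X+\gamma c]\le\mathbb C[X]+\beta c. \tag{4}
$$

With $c=\|v-v'\|$ we get $T_pv\le T_p(v'+c)\le T_pv'+\beta c$, and likewise with $v,v'$ exchanged. Finally, $\|T_pv'-T_{p'}v'\|\le K\|p-p'\|$ by (1), because $\omega_\pm$ are Lipschitz. ∎

The value $V^i(\theta)=V^i(\theta,\cdot)$ is the unique fixed point of $T_{p^i_\theta}$. With $U=u_+(R_{\max})+u_-(R_{\max})$, we have

$$
\|T_pv\|\le U+\beta\|v\|. \tag{5}
$$

Thus $V^i$ is bounded, and (3) shows that it is Lipschitz in $\theta$. As in [1], the values $V^i(\theta,s)$ are taken to be differentiable in $\theta^i$, with continuous pseudo-gradient

$$
F(\theta)=\big(\nabla_{\theta^i}V^i(\theta,s_0)\big)_i .
$$

A parameter is a *Nash equilibrium from $s$* if no agent can raise $V^i(\theta,s)$ by changing $\theta^i$ alone. It is an *MPNE* if this holds for every $s$.

## 4 Nested CPT Policy Gradient

This section makes the gradient estimate of [1] explicit and proves its consistency. A reader interested only in exact gradients can skip it and Section 5.1.

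By *data* we mean a triple $\zeta=(p,w,v)$ of outcome laws, candidate derivatives of these laws, and a value vector. The true data are $\zeta(\theta)=(p_\theta,\nabla_{\theta^i}p_\theta,V(\theta))$.

A *ranking* $\rho$ linearly orders the outcomes and the reference point at each state. It *fits* the data if it weakly sorts the numbers $x_z=R(s,z)+\gamma v(s')$, with the reference point valued at $0$. For $z$ above the reference point, put

$$
u_z=u_+(x_z),\qquad \phi_z=\omega_+\big(p\{y\succeq z\}\big)-\omega_+\big(p\{y\succ z\}\big).
$$

For $z$ below it, put

$$
u_z=-u_-(-x_z),\qquad \phi_z=\omega_-\big(p\{y\preceq z\}\big)-\omega_-\big(p\{y\prec z\}\big).
$$

On the closed set of data that $\rho$ fits, (1) becomes the $C^1$ expression $(T_pv)(s)=\sum_z\phi_zu_z$. Define

$$
B(s)=\sum_{z,y}u_z\,\frac{\partial\phi_z}{\partial p(y\mid s)}\,w(y\mid s),\qquad
D(s,s')=\gamma\sum_{z\text{ ending in }s'}\phi_z\,\frac{du_z}{dx_z},
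$$

$$
G_\rho(\zeta)=\sum_s\eta(s)B(s),\qquad\text{where }\ \eta=\mathbf 1_{s_0}+D^{\top}\eta. \tag{6}
$$

This is the formula of [1, Theorem 1], with the chain rule written out and the subjective occupation measure $\eta$ left unnormalized.

**Assumption 2.** For every agent and every $\theta$, all rankings that fit $\zeta(\theta)$ give the same $G_\rho(\zeta(\theta))$.

This says only that the quantity being estimated is well defined. It holds, for instance, if the only ties are between outcomes with the same reward and next state.

**Theorem 1** (Consistency of the gradient formula). *Let Assumptions 1 and 2 hold, and fix a bounded set of data. Then (6) is bounded on this set, and for every $\varepsilon>0$ there is $K_\varepsilon$ such that*

$$
\|G_\rho(\zeta)-F^i(\theta)\|\le\varepsilon+K_\varepsilon\|\zeta-\zeta(\theta)\| \tag{7}
$$

*for all $\theta\in\Theta$, all $\zeta$ in the set, and all $\rho$ fitting $\zeta$.*

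*Proof.* The matrix $D$ is non-negative. If no $x_z$ is zero, each row sum is the derivative of $\mathbb C[X+\gamma c]$ at $c=0$, where $X=x_z$ with $z\sim p(\cdot\mid s)$. By (4) it is at most $\beta$. Moving gains slightly up and losses slightly down gives the same bound in general. So $I-D$ is invertible, and $G_\rho$ is continuous on the closed set that $\rho$ fits. There are finitely many rankings, so boundedness follows.

Let $h$ be a feasible direction for $\theta^i$. Some ranking $\rho$ fits $\zeta(\theta+\tau h)$ along a sequence $\tau\downarrow0$, and hence also fits $\zeta(\theta)$. Differentiating the Bellman equation along this sequence gives $\partial_hV=Bh+D\,\partial_hV$. Therefore $\partial_hV(s_0)=\langle G_\rho(\zeta(\theta)),h\rangle$. Feasible directions span the space, so Assumption 2 gives $G_\rho(\zeta(\theta))=F^i(\theta)$ for every fitting $\rho$.

Suppose (7) fails with $K_\varepsilon=k$ at $(\theta_k,\zeta_k,\rho_k)$, for every $k$. Boundedness forces $\zeta_k-\zeta(\theta_k)\to0$. Along a subsequence, $\rho_k=\rho$ and $\theta_k\to\theta$. Then $\rho$ fits $\zeta(\theta)$ and the left side of (7) tends to $0$, a contradiction. ∎

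**Gradient estimation.** At iteration $t$, let $\hat p_t(\cdot\mid s)$ and $\hat q_t(\cdot\mid s,a)$ be empirical laws of $n_t$ draws each, and put $\hat w_t=(\nabla\pi_{\theta_t})\,\hat q_t$. Outcomes that were not drawn contribute nothing to (6), so only observed rewards are needed.

Let $\mathcal F_t$ be the history just before these draws, and define

$$
\delta_t=\sum_i\big(\|\hat p^i_t-p^i_{\theta_t}\|+\|\hat w^i_t-\nabla_{\theta^i}p^i_{\theta_t}\|\big),\qquad
\bar\delta=\limsup_t\mathbb E[\delta_t\mid\mathcal F_t].
$$

The errors $\delta_t$ are uniformly bounded. A frequency from $n$ independent draws has variance at most $1/n$, so simulator draws give $\mathbb E[\delta_t\mid\mathcal F_t]\le Kn_t^{-1/2}$.

The algorithm of [1] may also replay $s'$ from a sufficiently large dictionary indexed by $(s,a,\sigma)$. This presupposes that the index determines the law of $s'$, so the entries of each dictionary are i.i.d. We take sufficiently large to mean at least $n_t$ entries when the batch begins. Replay then adds to our bound at most $K$ times the largest error in the empirical law of a dictionary in use. By the strong law of large numbers, this error vanishes as $n_t\to\infty$. In both cases,

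$$
n_t\to\infty\quad\Longrightarrow\quad\bar\delta=0\ \text{ almost surely}. \tag{8}
$$

## 5 Distributed Nested CPT Actor-Critic

Let $\Pi$ be the Euclidean projection onto $\Theta$. It acts on each agent separately.

> **Algorithm** ([1], Algorithm 2). Fix $s_0$, $\theta_0$ and the vectors $v^i_0$. At iteration $t$:
>
> 1. Play $\pi_{\theta_t}$ at $s_t$ and observe $s_{t+1}$.
> 2. Each agent forms $\hat p^i_t$, $\hat w^i_t$ and $g^i_t=G_\rho(\hat p^i_t,\hat w^i_t,v^i_t)$, with any fitting $\rho$.
> 3. *Critic:* set $v^i_{t+1}(s_t)=(1-b_t)\,v^i_t(s_t)+b_t\,(T_{\hat p^i_t}v^i_t)(s_t)$, leaving the other entries unchanged.
> 4. *Actor:* set $\theta_{t+1}=\Pi(\theta_t+\alpha_tg_t)$.

The critic's target is the CPT value of the empirical law, which is exactly the order-statistics estimator of [1, 5]. The step sizes are positive and satisfy the conditions of [1]:

$$
\sum_t\alpha_t=\sum_tb_t=\infty,\qquad\sum_t(\alpha_t^2+b_t^2)<\infty,\qquad\alpha_t/b_t\to0. \tag{9}
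$$

The next lemma handles both updates.

**Lemma 2** (Averaging). *Let $c_t\ge0$ be deterministic, with $\sum c_t=\infty$ and $\sum c_t^2<\infty$. Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable, with $\mathbb E[I_t\mid\mathcal F_{t-m}]\ge\kappa>0$ for a fixed $m\ge1$ and all large $t$. Let $Y_t\ge0$ be uniformly bounded and $\mathcal F_{t+1}$-measurable. If bounded random sequences $x_t,r_t$ satisfy*

$$
x_{t+1}\le(1-c_tI_t)\,x_t+c_tI_t\,r_t+c_tY_t
$$

*for all large $t$, then almost surely*

$$
\limsup x_t\le\limsup r_t+\kappa^{-1}\limsup\mathbb E[Y_t\mid\mathcal F_t].
$$

*Proof.* Put $M_t=c_t(Y_t-\mathbb E[Y_t\mid\mathcal F_t])$ and $N_t=c_t(I_t-\mathbb E[I_t\mid\mathcal F_{t-m}])$. The series $\sum M_t$ is an $L^2$-bounded martingale. The series $\sum N_t$ is a sum of $m$ such martingales, one for each residue of $t$ modulo $m$. Fix a sample path on which both converge. On this path $\sum c_tI_t=\infty$.

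Take $r>\limsup r_t$ and $y>\kappa^{-1}\limsup\mathbb E[Y_t\mid\mathcal F_t]$. For large $t$ we have $\mathbb E[Y_t\mid\mathcal F_t]\le y\,\mathbb E[I_t\mid\mathcal F_{t-m}]$, and so

$$
c_tY_t\le c_tI_t\,y+M_t-yN_t .
$$

Let $\tau_t=\sum_{k\ge t}(M_k-yN_k)$, which tends to $0$, and put $d_t=x_t+\tau_t-r-y$. For large $t$,

$$
d_{t+1}\le(1-c_tI_t)\,d_t+c_tI_t\,(r_t+\tau_t-r)\le(1-c_tI_t)\,d_t .
$$

Since $c_t\to0$ and $\sum c_tI_t=\infty$, we get $\limsup d_t\le0$. Thus $\limsup x_t\le r+y$. ∎

### 5.1 Convergence of the Critic

Let $e_t=\max_i\|v^i_t-V^i(\theta_t)\|$.

**Proposition 1.** *Under Assumption 1 and (9), $\limsup e_t\le K\bar\delta$ almost surely.*

*Proof.* Once $b_t\le1$, (5) shows that an update cannot increase $\max\{\|v^i_t\|,U/(1-\beta)\}$. So the critics are uniformly bounded. The first paragraph of the proof of Theorem 1 then bounds $g_t$, and hence $\|\theta_{t+1}-\theta_t\|\le K\alpha_t$.

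The open sets $\{\theta:P_\theta^\ell>0\text{ entrywise}\}$ increase with $\ell$, and by ergodicity they cover $\Theta$. By compactness, there are $\ell$ and $\kappa>0$ with $P_\theta^\ell\ge2\kappa$ entrywise for all $\theta$. Over $m=\ell+1$ iterations the parameter moves by a deterministic $o(1)$. Therefore $\mathbb P(s_t=s\mid\mathcal F_{t-m})\ge\kappa$ for every $s$ and all large $t$.

Fix $i$ and $s$. Put $x_t=|v^i_t(s)-V^i(\theta_t,s)|$ and $I_t=\mathbf 1\{s_t=s\}$. By (3) and the Lipschitz continuity of $V^i$, for large $t$,

$$
x_{t+1}\le(1-b_tI_t)\,x_t+b_tI_t\,\beta e_t+b_t\,K(\delta_t+\alpha_t/b_t).
$$

Lemma 2 gives $\limsup x_t\le\beta\limsup e_t+K\bar\delta$. Taking the maximum over the finitely many pairs $(i,s)$ gives $(1-\beta)\limsup e_t\le K\bar\delta$. ∎

### 5.2 Convergence of the Actor

**Assumption 3.** There are $\mu,L>0$ such that, for all $\theta,\theta'\in\Theta$,

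$$
\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le-\mu\|\theta-\theta'\|^2,\qquad\|F(\theta)-F(\theta')\|\le L\|\theta-\theta'\| .
$$

We say that policies *can be changed one state at a time* if, for any two policies in an agent's class and any state, the class contains the policy that follows the first at that state and the second elsewhere. This holds when each state has its own freely chosen parameters.

**Theorem 2** (Convergence of the actor). *Let Assumptions 1 and 3 and condition (9) hold.*

*(a) There is exactly one Nash equilibrium $\theta^*$ from $s_0$.*

*(b) With exact gradients $g_t=F(\theta_t)$, we have $\theta_t\to\theta^*$. With estimated gradients, if Assumption 2 holds and $n_t\to\infty$, then almost surely $\theta_t\to\theta^*$ and $v^i_t\to V^i(\theta^*)$ for every $i$.*

*(c) If an MPNE exists, it is unique and equals $\theta^*$. One exists whenever policies can be changed one state at a time.*

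*Proof.* (a) Let $H_\alpha(\theta)=\Pi(\theta+\alpha F(\theta))$. By Assumption 3, $V^i(\cdot,s_0)$ is strictly concave in $\theta^i$. So $\theta$ is a Nash equilibrium from $s_0$ if and only if $\langle F(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. For any $\alpha>0$, this is equivalent to $H_\alpha(\theta)=\theta$. Since $\Pi$ is non-expansive, for $0<\alpha\le\mu/L^2$ we have

$$
\|H_\alpha(\theta)-H_\alpha(\theta')\|\le\sqrt{1-2\alpha\mu+\alpha^2L^2}\;\|\theta-\theta'\|\le\Big(1-\frac{\alpha\mu}2\Big)\|\theta-\theta'\|. \tag{10}
$$

Banach's theorem proves (a).

(b) Apply (10) with $\theta'=\theta^*$. For large $t$,

$$
\|\theta_{t+1}-\theta^*\|\le\Big(1-\frac{\alpha_t\mu}2\Big)\|\theta_t-\theta^*\|+\alpha_t\|g_t-F(\theta_t)\| .
$$

With exact gradients the last term vanishes, and $\sum\alpha_t=\infty$ finishes the proof.

With estimated gradients, (7) gives $\|g_t-F(\theta_t)\|\le\varepsilon+K_\varepsilon(e_t+\delta_t)$ for every $\varepsilon>0$ and a suitable $K_\varepsilon$. Apply Lemma 2 with

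$$
c_t=\frac{\alpha_t\mu}2,\qquad I_t=1,\qquad r_t=\frac2\mu(\varepsilon+K_\varepsilon e_t),\qquad Y_t=\frac2\mu K_\varepsilon\delta_t .
$$

Together with Proposition 1, it gives

$$
\limsup\|\theta_t-\theta^*\|\le\frac2\mu\big(\varepsilon+K_\varepsilon K\bar\delta\big)\quad\text{almost surely}. \tag{11}
$$

By (8), $\bar\delta=0$. Letting $\varepsilon\to0$ along a sequence gives $\theta_t\to\theta^*$. Since $e_t\to0$ and $V^i$ is continuous, $v^i_t\to V^i(\theta^*)$.

(c) An MPNE is a Nash equilibrium from $s_0$, so it equals $\theta^*$. For existence, fix $i$ and put $W=V^i(\theta^*)$. Write $T_\vartheta$ and $V_\vartheta$ for this agent's operator and value when it alone deviates to $\vartheta$.

Suppose $(T_\vartheta W)(s)>W(s)$ for some $\vartheta$ and $s$. Let $\vartheta'$ follow $\vartheta$ at $s$ and $\theta^{*i}$ elsewhere. Then $T_{\vartheta'}W\ge W$, strictly at $s$, so $\vartheta'\ne\theta^{*i}$. Iterating the monotone contraction $T_{\vartheta'}$ gives $V_{\vartheta'}\ge W$. This is impossible, since by strict concavity $\theta^{*i}$ is the only best response from $s_0$.

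Hence $T_\vartheta W\le W$ for every $\vartheta$, and iteration gives $V_\vartheta\le W$ at every state. ∎

**Remark 3** (*Variants*). With a fixed batch of $n$ simulator draws, (11) holds with $\bar\delta\le Kn^{-1/2}$. The limiting error therefore has a deterministic bound that tends to $0$ as $n\to\infty$. The actor may also use the updated critic $v_{t+1}$ in place of $v_t$, as in the pseudocode of [1]. This adds only $O(b_t)$ to $r_t$.

## 6 Examples

The following items justify those of Remark 1, in the same order. They are not used in the proof. Each game has one agent, and weights and utilities are the identity unless specified.

**1. Sign.** Take one state, reward $a\in\{0,1\}$, and $\pi_\theta(1)=\theta^2$ on $[-1,1]$. Then $V=\theta^2/(1-\gamma)$ satisfies Assumptions 4 and 5 of [1] as printed. Started at $0$, the actor stays at the worst policy forever.

**2. Parameter set.** Strong monotonicity gives $\mu\|\theta-\theta'\|\le2\sup\|F\|$. The printed assumptions include a bounded gradient, so they cannot hold on an unbounded set. On a bounded set, an unprojected step may leave the region where they hold.

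**3. Concavity.** Take one state, reward $1$ and $\gamma=1/2$. Any smooth increasing utilities with $0\le u_\pm(x)\le x/2$ satisfy (2). Choose them with $u_+(9/8)=1/4$ and $u_+(5/4)=1/2$. Then both $1/4$ and $1/2$ solve the Bellman equation $v=u_+(1+v/2)$.

**4. Batch size.** Take one state and rewards $0,1,2$. For $|\theta|\le1/10$, let $\mathbb P(R\ge1)=3/4+\theta-\theta^2$ and $\mathbb P(R\ge2)=1/e-\theta$. If $\omega_+(1)=1$, then

$$
(1-\gamma)V=\omega_+(3/4+\theta-\theta^2)+\omega_+(1/e-\theta).
$$

For the identity weight, $\theta^*=0$. Fix $n$, and add to $\omega_+$ a small smooth bump that has nonzero slope at $1/e$ and is supported near $1/e$, away from the multiples of $1/n$. The assumptions persist and $\theta^*$ moves. With batch size $n$, the algorithm evaluates $\omega_+$ and $\omega_+'$ only at multiples of $1/n$. It has identical runs in the two games, so it cannot converge correctly in both.

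**5. Ties.** Let $\gamma=1/2$ and $u_-(x)=x/5$. State $s_0=1$ leads to state $2$, which leads to either state with probability $1/2$. Action $0$ pays $0$. Action $1$ pays $1$ in state $1$ and $-25$ in state $2$. It is played in these states with probabilities $\epsilon\theta-\theta^2$ and $\epsilon\theta+\theta^2$, where $\theta\in[0,\epsilon^2]$. For small $\epsilon$, solving the Bellman equations gives

$$
37\,V(\theta,1)=18\epsilon\theta-58\theta^2,\qquad 37\,V(\theta,2)=-190\epsilon\theta-210\theta^2,
$$

up to remainders $O(\epsilon^2\theta^2)$ with second derivatives $O(\epsilon^2)$. Both values are strongly concave, and $\theta^*=\epsilon^2$.

Start at $\theta_0=0$ and $v_0=0$, and rank zero outcomes as gains. The critic stays at $0$. Moreover $B=(\epsilon,-5\epsilon)$, $\eta(1)+\eta(2)=2$ and $\eta(2)\ge1/2$. Hence $g_t\le-\epsilon$ and $\theta_t=0$ for all $t$. So Assumption 2 cannot be dropped from Theorem 2(b).

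**6. Shared parameters.** Take states $s=\pm1$, uniform transitions, reward $a\in\{0,1\}$, and $\pi_\theta(1\mid s)=1-(\theta-s)^2/4$ on $[-1,1]$. Each $V(\cdot,s)$ is a strongly concave quadratic with maximizer $(1-\gamma)s$. The two maximizers differ, so there is no MPNE.

## 7 Conclusion and Future Works

Convergence of Distributed Nested CPT Actor-Critic follows from two contractions and one scalar lemma. The argument covers the sampled algorithm with an asynchronous critic and shows when the limit is Markov perfect. The power utilities and weighting functions of [2] have unbounded derivatives at $0$, so they satisfy neither our hypotheses nor those stated in [1]. Covering them, and finding a gradient estimate that remains consistent at all ties, are natural next steps.
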